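# Learning with Hidden Markov Sampling: A Sharp Exponent for Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Smale and Zhou [13] showed that a regression function can be learned at a polynomial rate from examples $(x_t,y_t)$ whose input distributions converge exponentially, for instance under iteration of a stochastic operator. In their discussion of hidden Markov models [13, §4.2] they asked for algorithms that use the labels $y_1,\dots,y_T$ alone. This paper determines how much of the rate can survive.

Our first result is a lower bound. Let the inputs follow any known Markov chain that forgets its starting point exponentially fast, and let the labels be binary or Gaussian. Let the target range over a ball of regularity $r>\frac12$ for a kernel of Sobolev type with eigenvalues of order $n^{-b}$. Then every algorithm has worst-case error, in the kernel norm, at least

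$$\exp\Big\{-(c_*+o(1))\sqrt{\log T\,\log\log T}\Big\},\qquad c_*=\frac{2r-1}{4}\sqrt{\frac br}. \tag{1.1}$$

In particular, no such chain permits a polynomial rate.

Our second result is an example. For each Sobolev kernel on a torus, we construct one chain, given by a compact stochastic operator, for which (1.1) is attained with the same constant $c_*$.

Fast forgetting is itself the obstruction. A further example shows that polynomial rates become possible for chains that mix only polynomially.

All rates here are worst-case rates over a ball. We do not determine the rate at an individual target, nor the best rate among chains with a continuous transition density.

## 2 Setting of Learning from Labels Alone

Let $(X,d)$ be a compact metric space, scaled to have diameter at most 1, with a Borel probability measure $\nu$. We write $\nu(g)=\int g\,d\nu$, and $\|\cdot\|_\nu$ for the norm of $L^2_\nu$.

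Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. The operator $L_Kg=\int K_xg(x)\,d\nu(x)$ has positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ with eigenfunctions $\phi_n\in\mathcal H_K$, orthonormal in $L^2_\nu$. The functions $\sqrt{\sigma_n}\phi_n$ are orthonormal in $\mathcal H_K$.

**Definition 1.** The triple $(X,\nu,K)$ satisfies the **spectral condition** of order $b>1$ if there are $B\ge1$ and $0<s_0\le1$ such that

$$B^{-1}n^{-b}\le\sigma_n\le Bn^{-b},\qquad \|\phi_n\|_\infty\le B,\qquad \|K_x-K_u\|_K\le B\,d(x,u)^{s_0} \tag{2.1}$$

for all $n,x,u$, and $X$ can be covered by at most $Bh^{-B}$ balls of radius $h$ for each $0<h\le1$.

**Example 1.** Let $X=\mathbb T^D=(\mathbb R/\mathbb Z)^D$, let $\nu$ be Lebesgue measure, and let

$$K(x,u)=\sum_{z\in\mathbb Z^D}(1+|z|^2)^{-bD/2}\cos\big(2\pi z\cdot(x-u)\big),\qquad b>1.$$

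Then $\mathcal H_K$ is the Sobolev space $H^{bD/2}$. The spectral condition holds with any $0<s_0\le 1$ such that $2s_0<D(b-1)$.

For $r>\frac12$ the targets form the class

$$\mathcal F_r=\big\{f=L_K^rg:\ \|g\|_\nu\le1,\ \|f\|_\infty\le\tfrac12\big\}\subset\mathcal H_K .$$

When $\nu$ is the limit distribution of the inputs, this is the regularity condition of [13] with a bound on the norm.

The inputs $x_1,x_2,\dots$ form a Markov chain with transition kernel $P$ and initial law $\gamma$. Given the inputs, the labels are independent and $y_t$ has mean $f(x_t)$. We consider **binary labels**, $y_t\in\{-1,1\}$, and **Gaussian labels**, $y_t\sim N(f(x_t),1)$. The minimax error is

$$R_T(P,\gamma)=\inf_{\hat f}\sup_{f\in\mathcal F_r}\mathbb E\,\|\hat f(y_1,\dots,y_T)-f\|_K .$$

The estimator may use $K,\nu,r,P,\gamma$ and the type of label.

For a bounded Borel function $g$ and $0\le s\le1$, put

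$$|g|_s=\sup_{x\ne u}\frac{|g(x)-g(u)|}{d(x,u)^s},\qquad \|g\|_s=\|g\|_\infty+|g|_s .$$

Note that $\|gg'\|_s\le\|g\|_s\|g'\|_s$.

**Definition 2.** The kernel $P$ **forgets exponentially** if it has an invariant probability measure $\rho$ and there are $0\le s\le1$, $C_0>0$ and $0<\alpha<1$ such that

$$|P^tg|_s\le C_0\alpha^t|g|_s\qquad\text{for all }t\in\mathbb N\text{ and all }g\text{ with }\|g\|_s<\infty. \tag{2.2}$$

For $s=0$ this is uniform ergodicity. It holds for the strictly positive stochastic density kernels of [13, Example 1], and for all chains whose operator is compact and satisfies [13, Corollary 3(2)]. The case $s=1$ includes contractive maps and i.i.d. compositions of uniform contractions.

**Remark 1.** Two other readings of the question meet immediate obstructions. If the $x_t$ are independent with law $\rho$, binary labels reveal only $\rho(f)$. If $x_{t+1}=\mathcal Sx_t$ is a dynamical system started from an invariant measure, such as a Sinai–Ruelle–Bowen measure, then $f$ and $f\circ\mathcal S$ give the same law of labels.

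## 3 Main Results on Learning Rates

Throughout, $c_*$ is the constant in (1.1). Each theorem holds for binary labels and for Gaussian labels.

**Theorem 1.** *Assume the spectral condition of order $b>1$, let $r>\frac12$, and let $P$ forget exponentially. Then for every $\gamma$,*

$$R_T(P,\gamma)\ge\exp\Big\{-(c_*+o(1))\sqrt{\log T\,\log\log T}\Big\}.$$

*The term $o(1)$ depends on $(P,\gamma)$ only through $s,C_0,\alpha$.*

No relation between $\rho$ and $\nu$ is required.

**Theorem 2.** *Let $(X,\nu,K)$ be as in Example 1.*

*(a) There is a kernel $P(x,du)=\psi(x,u)\,d\nu(u)$, with $\psi\ge\frac12$ and invariant measure $\nu$, such that $\mu\mapsto\mu P$ is a compact operator on the bounded measures and, for every $r>\frac12$ and every $\gamma$,*

$$R_T(P,\gamma)\le\exp\Big\{-(c_*+o(1))\sqrt{\log T\,\log\log T}\Big\}.$$

*(b) There is also a kernel with invariant measure $\nu$ and density $\frac12\le\psi\le2$ such that, for every $r>\frac12$, some $c>0$, every $\gamma$ and all large $T$,*

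$$R_T(P,\gamma)\le\exp\{-c\sqrt{\log T}\}.$$

The estimators are explicit. They work for any label distributions with mean $f(x)$ and second moment at most 2.

### 3.1 The optimal exponent

The bound $\psi\ge\frac12$ gives (2.2) with $s=0$, $C_0=1$ and $\alpha=\frac12$. The two theorems therefore match.

**Corollary 1.** *In Example 1, for each $r>\frac12$,*

$$\max_{P,\gamma}\ \limsup_{T\to\infty}\frac{-\log R_T(P,\gamma)}{\sqrt{\log T\,\log\log T}}=\frac{2r-1}{4}\sqrt{\frac br},$$

*where $P$ ranges over all kernels that forget exponentially. For the chain of Theorem 2(a), the upper limit is a limit.*

For instance, take $\mathcal H_K=H^1(\mathbb T)$ and targets in $H^2(\mathbb T)$, so that $b=2$ and $r=1$. With observed inputs, drawn independently from exponentially converging distributions, [13] gives error $O(T^{-1/6})$. With hidden inputs, the best exponentially forgetting chain gives $\exp\{-(1+o(1))\sqrt{\log T\log\log T/8}\}$.

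For finitely many hidden states, emission densities can be learned at polynomial rates under nondegeneracy assumptions [5], and the deterioration near independence is studied in [2]. On general state spaces, Dumont and Le Corff [6] proved identifiability and consistency results for regression on hidden mixing variables with Gaussian noise, leaving rates open. See also [7].

The closest lower bound we know is that of Sharan, Kakade, Liang and Valiant [12]. They exclude polynomial sample complexity for walks on dense random regular graphs with a small output alphabet and random emissions. Theorem 1 concerns a nonparametric class, applies to every exponentially forgetting chain, and has the exact constant in the exponent.

### 3.2 Slower mixing

Exponential forgetting in Theorem 1 cannot be replaced by polynomial mixing of any fixed order.

**Theorem 3.** *For each $b>1$ and each integer $p\ge2$ there are a triple $(X,\nu,K)$ satisfying the spectral condition of order $b$, and a kernel $P$ with invariant measure $\nu$, such that*

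$$\int_X\|P^t(x,\cdot)-\nu\|_{TV}\,d\nu(x)=O(t^{-p}) \tag{3.1}$$

*and, for every $r>\frac12$, $R_T(P,\nu)=O(T^{-c})$ with some $c>0$.*

### 3.3 Main difficulty with hidden inputs

The constant $c_*$ can be anticipated as follows. A typical target made of eigenfunctions with indices near $N$ has size about $N^{-br}$. So $T$ labels resolve correlations only up to order $k\approx\log T/(2br\log N)$. Forgetting confines the useful correlations to windows of length $L\approx\log T$, which leaves about $\binom{L+k}{k}$ of them. This number equals $N$ when $(\log N)^2\approx\log T\log\log T/(4br)$.

For independent observations, the principle that low-order moments govern weak signals is well established [1, 3, 4]. Here it must be applied to one dependent sequence of length $T$, and the loss of any power of $T$ would change $c_*$. The following statement, proved in Section 6, avoids that loss.

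Let $p_T^f$ be the density of $(y_1,\dots,y_T)$ with respect to its law under $f=0$. The *affinity* of $f$ and $g$ is the integral of $(p_T^fp_T^g)^{1/2}$ against that law.

**Proposition 1.** *Let $P$ forget exponentially, with constants $s,C_0,\alpha$. There are $A\ge16$ and $T_0$, depending only on $C_0$ and $\alpha$, with the following property. Suppose that $T\ge T_0$, $k\in\mathbb N$ and $\delta>0$ satisfy*

$$\Delta:=A\delta\log T\le 1/A,\qquad \Delta^k\le T^{-1/2}.$$

*Put $L=\lceil A\log T\rceil$ and $J=\binom{L+k}{k}$. Then the ball $\{\|f\|_s\le\delta\}$ splits into at most $(3TJ)^{2J}$ classes such that any two functions in one class have affinity at least $\frac12$.*

For the matching example, we make individual correlations report individual local averages of $f$. Unwanted contributions are cancelled by a hidden running parity, a device used by Mossel and Roch [9] to prove computational hardness. Both proofs use Boolean cumulants [14], which appear as centered moments in [11].

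## 4 An Optimal Chain Given by a Compact Operator

In this section we prove Theorem 2. We work in Example 1, where $\|f\|_K\le1$ for every $f\in\mathcal F_r$.

### 4.1 Disjoint equidistributed sets

Lyapunov's convexity theorem [10, Theorem 5.5] has the following consequence for a nonatomic measure $\nu$. Given finitely many integrable functions $g$ and a number $0<\tau<1$, there is a set $G$ with $\int_Gg\,d\nu=\tau\nu(g)$ for all of them.

**Lemma 1.** *Let $a_n>0$ with $\sum_na_n<1$, and let $\mathcal G_n$ be finite sets of bounded Borel functions. There are disjoint Borel sets $A_n$ such that $\int_{A_n}g\,d\nu=a_n\nu(g)$ for all $g\in\mathcal G_n$.*

*Proof.* Put $\tau_n=a_n/(1-\sum_{m>n}a_m)\in(0,1)$. By telescoping, $\tau_n\prod_{m>n}(1-\tau_m)=a_n$. Choose sets $G_n$ successively so that

$$\int_{G_n\cap H}g\,d\nu=\tau_n\int_Hg\,d\nu$$

for every $g\in\mathcal G_1\cup\dots\cup\mathcal G_n$ and every $H$ in the algebra generated by $G_1,\dots,G_{n-1}$.

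For $g\in\mathcal G_n$, the integral of $g$ over $G_n\setminus(G_{n+1}\cup\dots\cup G_M)$ is then $\tau_n\prod_{n<m\le M}(1-\tau_m)\,\nu(g)$. Let $M\to\infty$ and take $A_n=G_n\setminus\bigcup_{m>n}G_m$. □

### 4.2 The transition density

The construction has one *level* for each $j\ge j_0$, where $j_0\ge2$ is fixed and large. Divide the torus into $N_j=2^{Dj}$ cubes $I_{j,w}$, $1\le w\le N_j$, of side $2^{-j}$. The parameters are numbers $0<\theta_j\le\frac12$, strictly increasing integers $L_j$, and odd integers $k_j\ge3$ with

$$\binom{L_j-1}{k_j-2}>N_j. \tag{4.1}$$

They are specified in §4.4. By (4.1) we can choose distinct *patterns* $S_{j,0},S_{j,1},\dots,S_{j,N_j}\subset\{0,\dots,L_j\}$, each of size $k_j$ and each containing $0$ and $L_j$. Put

$$q_j=\frac1{j^2(L_j+1)},\qquad F_j(w,1)=N_j\int_{I_{j,w}}f\,d\nu,\qquad F_j(w,-1)=\nu(f).$$

We need disjoint *cells* $E(j,i,w,h,\xi)$, indexed by a level $j$, a clock $0\le i\le L_j$, an address $1\le w\le N_j$ and two signs $h,\xi$, such that

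$$\nu(E)=\frac{q_j}{4N_j},\qquad \Big|\frac1{\nu(E)}\int_Ef\,d\nu-F_j(w,h)\Big|\le e^{-j^3}\quad\text{whenever }\|f\|_K\le1. \tag{4.2}$$

To obtain them, take a finite $\frac12e^{-j^3}$-net of the unit ball of $\mathcal H_K$ in the supremum norm, and adjoin the constant 1. Use the products of these functions with the indicators of the cubes $I_{j,w}$ as the test functions for all sets of level $j$.

Apply Lemma 1 to get, for each $(j,i,\xi)$, one set of measure $q_j/4$ and $N_j$ sets of measure $q_j/(4N_j)$. The total measure is $\sum_{j\ge j_0} j^{-2}<1$. Cutting the first set along the cubes gives the cells with $h=1$. The other sets are the cells with $h=-1$.

Each point of a cell receives signs $\operatorname{in}(x)$ and $\operatorname{out}(x)$:

| clock | $\operatorname{in}(x)$ | $\operatorname{out}(x)$ |
|---|---|---|
| $i=0$ | not used | $h$ |
| $0<i<L_j$, $i\notin S_{j,w}$ | $\xi$ | $\xi$ |
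| $0<i<L_j$, $i\in S_{j,w}$ | $\xi$ | $\xi h$ |
| $i=L_j$ | $h$ | not used |

If $x$ has level $j$, clock $i$ and address $w$, while $u$ has level $j$, clock $i+1$ and address $w'$, set

$$\chi(x,u)=\theta_j\Big\{N_j\mathbf 1_{w=w'}\big(1+\operatorname{out}(x)\operatorname{in}(u)\big)-1\Big\}.$$

For all other pairs set $\chi(x,u)=0$. Define $\psi=1+\chi$.

For fixed $(j,i,w)$, each of the signs in and out has mean zero. Hence $\chi$ integrates to zero in each variable. So $\psi\ge\frac12$ is a transition density and $\nu$ is invariant.

The level $j$ part of $\chi$ acts on bounded measures with finite rank and with norm at most $3\theta_jq_j$. These norms are summable, so $\mu\mapsto\mu P$ is compact.

### 4.3 Reading local averages from cumulants

For $S=\{0=t_1<\dots<t_k=L\}$, define the Boolean cumulant

$$\kappa_S(f)=\int_{X^{L+1}}\prod_{t\in S}f(x_t)\prod_{t=0}^{L-1}\chi(x_t,x_{t+1})\,d\nu(x_0)\cdots d\nu(x_L).$$

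**Lemma 2.** *Let $f\in\mathcal F_r$ and $c_w=\frac12\big(F_j(w,1)-F_j(w,-1)\big)$. For $1\le w\le N_j$,*

$$\Big|\kappa_{S_{j,w}}(f)-\kappa_{S_{j,0}}(f)-\frac{q_j(q_j\theta_j)^{L_j}}{N_j}\,c_w^{\,k_j}\Big|\le2k_je^{-j^3}.$$

*Proof.* Write $L=L_j$ and $k=k_j$, and let $S$ be a pattern of level $j$. The integrand vanishes unless all the points lie in one level $m$ and have consecutive clocks $o,o+1,\dots,o+L$. This forces $m\ge j$.

The contribution of the pair $(m,o)$ is

$$q_m(q_m\theta_m)^L\ \mathbb E\Big[\prod_{t\in S}\bar f_t\prod_{t=0}^{L-1}(U_t+V_t)\Big]. \tag{4.3}$$

Here the triples $(w_t,h_t,\xi_t)$ are independent and uniform, $\bar f_t$ is the mean of $f$ on the cell $E(m,o+t,w_t,h_t,\xi_t)$, and

$$U_t=N_m\mathbf 1_{w_t=w_{t+1}}-1,\qquad V_t=N_m\mathbf 1_{w_t=w_{t+1}}\operatorname{out}(x_t)\operatorname{in}(x_{t+1}).$$

Replace each $\bar f_t$ by $F_m(w_t,h_t)$. We have $\mathbb E\prod_t|U_t+V_t|\le3^L$, $3q_m\theta_m\le1$ and $|f|\le\frac12$. By (4.2), the sum of (4.3) over all $(m,o)$ therefore changes by at most

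$$\sum_{m\ge j}(L_m+1)q_m\,ke^{-m^3}\le ke^{-j^3}.$$

After the replacement, the signs $\xi_t$ occur only in the factors $V_t$. Expand $\prod_t(U_t+V_t)$. There are three kinds of terms.

*Mixed terms.* At some time $0<t<L$, a factor $U$ meets a factor $V$. The clock $o+t$ lies strictly between $0$ and $L_m$, so the term is odd in $\xi_t$. Its mean is zero.

*The term $\prod_tU_t$.* The kernel $N_m\mathbf 1_{w=w'}-1$ is idempotent with respect to the uniform measure on addresses. Integrating out the times outside $S$ leaves an expression that depends on $S$ only through $k$. It cancels in the difference of the two cumulants.

*The term $\prod_tV_t$.* If $m>j$, then $o>0$ or $o+L<L_m$. The term is then odd in $\xi_0$ or in $\xi_L$, and its mean is zero.

If $m=j$, then $o=0$. The term vanishes unless all addresses equal some $w'$, and in that case the signs multiply to $\prod_{t\in S_{j,w'}}h_t$. The expectation is

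$$\frac1{N_j}\sum_{w'=1}^{N_j}\mathbb E\Big[\prod_{t\in S}F_j(w',h_t)\prod_{t\in S_{j,w'}}h_t\Big].$$

A summand vanishes unless $S_{j,w'}\subset S$. Since the patterns have equal size, this means $S_{j,w'}=S$, and the summand is then $c_{w'}^k$. So the expectation equals $c_w^k/N_j$ for $S=S_{j,w}$, and $0$ for $S=S_{j,0}$. □

**Lemma 3.** *For $S$ as above and $T\ge2L$, there is a statistic $\hat\kappa_S$ of the labels with*

$$\mathbb E|\hat\kappa_S-\kappa_S(f)|\le C\,8^k\sqrt{L/T}$$

*for all $f\in\mathcal F_r$ and all $\gamma$. Here $C$ is an absolute constant.*

*Proof.* Let $\Pi g=\nu(g)$. The operator $Q=P-\Pi$ has kernel $\chi$, and $Q^n=P^n-\Pi$ for $n\ge1$. With each operator acting on everything to its right,

$$\kappa_S(f)=\nu\big(fQ^{t_2-t_1}f\cdots Q^{t_k-t_{k-1}}f\big).$$

Hence $\kappa_S$ is a signed sum of $2^{k-1}$ products, each of at most $k$ stationary moments $M_W=\mathbb E_\nu\prod_{t\in W}f(x_{1+t})$ with $\emptyset\ne W\subset S$.

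Put $Z_n=\prod_{t\in W}y_{n+t}-M_W$ for $1\le n\le T-L$. Then $\mathbb EZ_n^2\le2^{k+2}$. The function $x\mapsto\mathbb E[Z_n\mid x_n=x]$ has $\nu$-mean zero and oscillation at most 1. Since $P$ halves oscillations,

$$\big|\mathbb E[Z_{n'}\mid x_t,y_t,\ t\le n+L]\big|\le2^{-(n'-n-L)}\qquad\text{for }n'>n+L.$$

It follows that $\mathbb E(\sum_nZ_n)^2\le(T-L)\,2^{k+2}(2L+3)$. So the empirical mean of the label products, truncated to $[-1,1]$, estimates $M_W$ with mean error at most $C2^{k/2}\sqrt{L/T}$. Substituting these estimates into the signed sum multiplies the error by at most $k2^{k-1}$. □

The same computation gives $\mathbb E|\bar y-\nu(f)|\le CT^{-1/2}$ for the mean label $\bar y$.

### 4.4 Proof of the upper bounds

*Proof of Theorem 2.* Fix a level $j$ with $2L_j\le T$ and drop the subscript $j$. Constants may depend on $b,r,D$.

We first estimate the averages of $f$ over the cubes. Let $\hat c_w$ be the real $k$th root of

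$$Nq^{-1}(q\theta)^{-L}\big(\hat\kappa_{S_w}-\hat\kappa_{S_0}\big).$$

For odd $k$ and real $a,a'$ we have $|a-a'|\le2|a^k-a'^k|^{1/k}$. Bound the maximum over $w$ of $|\hat c_w^k-c_w^k|$ by the sum. Lemmas 2 and 3 and Jensen's inequality then give

$$\mathbb E\max_w|\hat c_w-c_w|\le2\Theta^{1/k},\qquad \Theta:=CN^2(q\theta)^{-L-1}8^k\Big(\sqrt{L/T}+e^{-j^3}\Big).$$

Let $\mathsf E$ denote averaging over the cubes, and let $\hat a$ be the step function equal to $2\hat c_w+\bar y$ on $I_w$. Then

$$\mathbb E\|\hat a-\mathsf Ef\|_\infty\le4\Theta^{1/k}+CT^{-1/2}.$$

Next we pass from averages to a function in $\mathcal H_K$. Let $V$ be the space of trigonometric polynomials with frequencies $|z|\le2^{j-2}$. For $g\in V$, the Poincaré inequality on each cube gives

$$\|g-\mathsf Eg\|_\nu\le\frac{2^{-j}}\pi\|\nabla g\|_\nu\le\tfrac12\|g\|_\nu,$$

so $\|g\|_\nu\le2\|\mathsf Eg\|_\nu$. Define $\hat f\in V$ by requiring $\mathsf E\hat f$ to be the orthogonal projection of $\hat a$ onto $\mathsf EV$. If $f_V$ is the projection of $f$ onto $V$, then

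$$\|\hat f-f_V\|_\nu\le2\|\hat a-\mathsf Ef_V\|_\nu\le2\|\hat a-\mathsf Ef\|_\infty+2\|f-f_V\|_\nu .$$

The eigenvalues in Example 1 give $\|f-f_V\|_\nu\le CN^{-br}$ and $\|f-f_V\|_K\le CN^{b/2-br}$. They also give $\|g\|_K\le CN^{b/2}\|g\|_\nu$ for $g\in V$. Therefore

$$\mathbb E\|\hat f-f\|_K\le CN^{b/2}\big(\Theta^{1/k}+T^{-1/2}+N^{-br}\big). \tag{4.4}$$

It remains to choose the parameters. Write $\ell=\log T$.

(a) Take $\theta_j=\frac12$ and $L_j=\lfloor j^2/(\log j)^3\rfloor$, and let $k_j\ge3$ be the least odd integer satisfying (4.1). These choices are admissible for large $j_0$ and do not involve $r$ or $T$. The inequality $\binom nm\ge(n/m)^m$ shows that

$$k_j\le(1+o(1))\frac{\log N_j}{\log j}.$$

Given $T$, use the largest $j$ with $\log N_j\le\sqrt{\ell\log\ell/(4br)}$. Then

$$\log j=\big(\tfrac12+o(1)\big)\log\ell,\qquad (L+1)\log\frac1{q\theta}=O\Big(\frac{\ell}{\log\ell}\Big),\qquad \frac{j^3}\ell\to\infty .$$

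Hence $\Theta=T^{-1/2+o(1)}$, and

$$\frac1k\log\frac1\Theta\ge(1-o(1))\frac{\ell\log\ell}{4\log N}\ge(1-o(1))\,br\log N .$$

The right side of (4.4) is thus at most $N^{-b(r-1/2)+o(1)}$. Since $\log N\sim\sqrt{\ell\log\ell}/(2\sqrt{br})$ and $b(r-\frac12)/(2\sqrt{br})=c_*$, this proves (a).

(b) Take $\theta_j=1/(2N_j)$, $k_j=2Dj+3$ and $L_j=2k_j$. Then (4.1) holds and $\frac12\le\psi\le2$. For some constant $C'$,

$$\Theta N^{brk}\le e^{C'j^2}\big(T^{-1/2}+e^{-j^3}\big).$$

With $j=\lfloor\sqrt{\ell/(2C')}\rfloor$, the right side is at most 2 for large $T$. Then (4.4) is at most $CN^{-b(r-1/2)}$, which proves (b). □

## 5 Chains with Polynomial Mixing

When long excursions have polynomially small probability, correlations of order three suffice.

*Proof of Theorem 3.* Let $K_0$ be the kernel of Example 1 on the circle. Its eigenfunctions are $\phi_1=1$ and $\phi_n=\sqrt2h_n$ for $n\ge2$, where $|h_n|\le1$. Put $X=\mathbb T\times[0,1]$ and $K((u,v),(u',v'))=K_0(u,u')$.

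Divide time into independent blocks. A block has type $n\ge2$ with probability $\pi_n$ proportional to $n^{-p-3}$. A block of type $n$ has positions $0,\dots,n$ and carries three signs $\xi_0,\xi_1,\xi_n$, chosen uniformly subject to $\xi_0\xi_1\xi_n=1$. The current type, position and signs form a positive recurrent chain $\omega_t$ on a countable set. We take it to be stationary.

Assign distinct points $v(\omega)\in[0,1]$ to its states. Given this chain, draw the $u_t$ independently, with density $1+\xi_ih_n$ at the positions $i\in\{0,1,n\}$ and with density 1 elsewhere. Then $x_t=(u_t,v(\omega_t))$ is a stationary Markov chain. Let $\nu$ be the law of $x_t$, and put $P(x,\cdot)=\nu$ at points whose second coordinate is unused.

The first marginal of $\nu$ is Lebesgue measure. So $L_K$ has the same positive eigenvalues and eigenfunctions as $L_{K_0}$, and the spectral condition holds.

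We use the coupling theorem for renewal processes [8]: if an aperiodic lifetime distribution and two delay distributions have finite $p$th moments, then so does the first common renewal time of the two independent processes. Our block lengths are aperiodic with finite moment of order $p+1$, so the stationary delay has finite $p$th moment. Coupling two independent stationary copies at their first common renewal gives (3.1).

Given the chain $(\omega_t)$, the centered labels $y_t-\nu(f)$ are independent. Their means are $\xi_i\,\nu(fh_n)$ at the three signed positions of a block and zero elsewhere. Signs in different blocks are independent, and a product of one or two distinct signs from one block has mean zero. With $\bar n=\sum_n(n+1)\pi_n$, we obtain

$$\mathbb E\prod_{i\in\{0,1,n\}}\big(y_{t+i}-\nu(f)\big)=\frac{\pi_n}{\bar n}\,\nu(fh_n)^3 .$$

The left side is a fixed polynomial in the moments $M_W$, $W\subset\{0,1,n\}$. Estimate these as in Lemma 3. By (3.1), label products whose starting times differ by $n+t$ have covariance $O(t^{-p})$, which is summable. So the mean error is $O(\sqrt{n/T})$, uniformly for $n\le T/2$.

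Taking cube roots, we estimate $\nu(f\phi_n)$ with mean error $O(n^{(p+4)/3}T^{-1/6})$, which is $O(n^pT^{-1/6})$. The first coefficient is estimated by $\bar y$. Keeping $N$ coefficients gives

$$R_T(P,\nu)\le C\big(N^{p+1+b/2}T^{-1/6}+N^{-b(r-1/2)}\big).$$

Take $N$ to be a sufficiently small power of $T$. □

## 6 Analysis of the Lower Bound

Theorem 1 follows by comparing the number of classes in Proposition 1 with the size of a separated family of small targets.

### 6.1 A separated family of small targets

The sharp constant requires the Hölder norm of these targets to be almost as small as their supremum norm. We therefore first lower the exponent $s$.

**Lemma 4.** *If (2.2) holds with $s>0$, then for each $0<\vartheta<1$ it holds with exponent $\vartheta s$ and constants $1+C_0$ and $\alpha^\vartheta$.*

*Proof.* Let $|g|_{\vartheta s}=1$ and $\tau>0$. Put

$$g_\tau(x)=\min_{u\in X}\big\{g(u)+\tau^{\vartheta-1}d(x,u)^s\big\}.$$

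Then $|g_\tau|_s\le\tau^{\vartheta-1}$. Since $a^\vartheta\le\tau^\vartheta+\tau^{\vartheta-1}a$ for $a\ge0$, we also have $0\le g-g_\tau\le\tau^\vartheta$. Hence

$$|P^tg(x)-P^tg(u)|\le\tau^\vartheta+C_0\alpha^t\tau^{\vartheta-1}d(x,u)^s .$$

Choose $\tau=\alpha^td(x,u)^s$. □

**Lemma 5.** *Assume the spectral condition. Let $0\le s\le s_0$ and $\eta>brs/s_0$. For all large $N$ there is a set $\mathcal V_N\subset\mathcal F_r$ with at least $\frac12e^{N/8}$ elements such that, for distinct $f,g\in\mathcal V_N$,*

$$\|f\|_s\le N^{-br+\eta},\qquad \|f-g\|_K\ge cN^{-b(r-1/2)}.$$

*Here $c>0$ does not depend on $N$.*

*Proof.* For a vector $\xi$ of $N$ signs, put

$$f_\xi=\sigma_{2N}^rN^{-1/2}\sum_{n=N+1}^{2N}\xi_n\phi_n .$$

Then $\|L_K^{-r}f_\xi\|_\nu\le1$. For large $N$ we have $\|f_\xi\|_K\le\sigma_{2N}^{r-1/2}\le1$, so $|f_\xi|_{s_0}\le B$ by (2.1).

For uniform random signs and each fixed $x$, Hoeffding's inequality gives

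$$\Pr\big(|f_\xi(x)|>B\sigma_{2N}^r\log N\big)\le2e^{-(\log N)^2/2}.$$

The space $X$ has a net of radius $N^{-br/s_0}$ with polynomially many points. Hence at least half of all sign vectors satisfy $\|f_\xi\|_\infty\le CN^{-br}\log N$. For these vectors and large $N$, we have $f_\xi\in\mathcal F_r$, and the stated norm bound follows from

$$|f_\xi|_s\le(2\|f_\xi\|_\infty)^{1-s/s_0}B^{s/s_0}.$$

We finish with the Varshamov–Gilbert argument [15]. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Greedy selection among the good vectors thus gives at least $\frac12e^{N/8}$ of them at mutual distance at least $N/4$. Any two satisfy $\|f_\xi-f_{\xi'}\|_K^2\ge\sigma_{2N}^{2r}/\sigma_N$, and (2.1) completes the proof. □

### 6.2 Comparing laws of labels

*Proof of Proposition 1.* Write $\ell=\log T\ge1$. Let $\Pi g=\rho(g)$ and $Q=P-\Pi$. Then $Q1=0$ and $Q^t=P^t-\Pi$ for $t\ge1$. Since $X$ has diameter at most 1, (2.2) gives

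$$\|Q^tg\|_s\le C_1\alpha^t\|g\|_s,\qquad C_1=\max\{1,2C_0\}.$$

Fix $1<\zeta\le2$ with $z:=\alpha\zeta^3<1$, and put

$$C_2=\sup_{j\ge1}(j-1)\zeta^{3-2j},\qquad A=\max\Big\{16,\ \frac{2C_1}{1-z},\ \frac1{\log\zeta},\ \frac{2\zeta}{\zeta-1},\ 4C_2\Big\}.$$

*First step: the classes.* A *word* is a vector $\mathbf n=(n_1,\dots,n_j)$ of nonnegative integers with $n_j\ge1$. Its length is $j$ and its degree is $|\mathbf n|=\sum_in_i$. For $\lambda\in\{\rho,\gamma\}$ define

$$\Gamma_{\mathbf n}^\lambda(f)=\zeta^{j-1}(2\ell)^{|\mathbf n|}\,\lambda\big(f^{n_1}Qf^{n_2}\cdots Qf^{n_j}\big).$$

The $j-1$ factors $Q$ fall into at most $|\mathbf n|$ consecutive runs. So for $\|f\|_s\le\delta$, the function inside $\lambda$ has norm at most $\alpha^{j-1}(C_1\delta)^{|\mathbf n|}$.

There are $\binom{j+m-2}{m-1}$ words of length $j$ and degree $m$, and $\sum_j\binom{j+m-2}{m-1}z^{j-1}=(1-z)^{-m}$. Therefore

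$$\sum_{|\mathbf n|=m}\zeta^{2(j-1)}\max_\lambda|\Gamma^\lambda_{\mathbf n}(f)|\le\Big(\frac{2\ell C_1\delta}{1-z}\Big)^m\le\Delta^m . \tag{6.1}$$

At most $J$ words have degree at most $k$ and length at most $L$. The corresponding numbers $\Gamma^\lambda_{\mathbf n}(f)$, at most $2J$ in all, lie in $[-1,1]$. Cut this interval into pieces of length $1/(TJ)$, and classify $f$ by the pieces containing these numbers. There are at most $(3TJ)^{2J}$ classes.

Let $f$ and $g$ belong to one class. Apply (6.1) to the words of degree above $k$ and to those of length above $L$. For large $T$ this gives

$$\epsilon:=\sum_{\mathbf n}\max_\lambda|\Gamma^\lambda_{\mathbf n}(f)-\Gamma^\lambda_{\mathbf n}(g)|\le\frac1T+4\Delta^{k+1}+4\Delta\zeta^{-2L}\le\frac1{2\sqrt T}. \tag{6.2}$$

*Second step: a recursion for the likelihood.* Let $\mu$ be the law of a label with mean zero. A label with mean $a$ has $\mu$-density $1+ya$ in the binary case and $e^{ya-a^2/2}$ in the Gaussian case. Write this density as $\sum_{n\ge0}e_n(y)a^n$, where $e_0=1$.

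For $|y|\le\ell$ and complex $a$ with $|a|=1/(2\ell)$, both expressions differ from 1 by at most $e^{5/8}-1<1$. Cauchy's estimate gives

$$|e_n(y)|\le(2\ell)^n\qquad\text{for }|y|\le\ell. \tag{6.3}$$

Fix labels in $[-\ell,\ell]$ and put $v_t=\sum_ne_n(y_t)f^n$. The series converges in $\|\cdot\|_s$ because $2\ell\delta<1$. We have

$$p_t^f=\gamma(v_1Pv_2\cdots Pv_t),\qquad p_0^f=1 .$$

Replace each $P$ by $\Pi+Q$, and group the terms by the position of the last $\Pi$. With $\lambda_j=\rho$ for $j<t$ and $\lambda_t=\gamma$, this gives

$$p_t^f=\sum_{j=1}^tp_{t-j}^f\,\lambda_j\big(v_{t-j+1}Q\cdots Qv_t\big)=p_{t-1}^f+\sum_{j=1}^tp_{t-j}^f\,\beta_{t,j}^f, \tag{6.4}$$

where

$$\beta_{t,j}^f=\sum_{\mathbf n\text{ of length }j}\ \prod_{i=1}^je_{n_i}(y_{t-j+i})\ \lambda_j\big(f^{n_1}Q\cdots Qf^{n_j}\big).$$

In the second equality of (6.4) we used $Q1=0$: terms with $n_j=0$ vanish when $j\ge2$, and give $p^f_{t-1}$ when $j=1$. By (6.1)–(6.3),

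$$\sum_j\zeta^{3(j-1)}|\beta_{t,j}^f|\le2\Delta,\qquad \sum_j\zeta^{j-1}|\beta_{t,j}^f-\beta_{t,j}^g|\le\epsilon. \tag{6.5}$$

The first bound holds for $g$ as well.

*Third step: stability of the conditional densities.* The ratio $u_t^f=p_t^f/p_{t-1}^f$ is the $\mu$-density of $y_t$ given the earlier labels. By (6.4),

$$u_t^f=1+\sum_{j=1}^t\frac{\beta_{t,j}^f}{u_{t-1}^f\cdots u_{t-j+1}^f},$$

where the denominator is 1 for $j=1$. Induction with (6.5) gives $u_t^f\ge1-2\Delta\ge1/\zeta$, and likewise for $g$.

On $[1/\zeta,\infty)^{j-1}$, the reciprocal of the product of the coordinates is at most $\zeta^{j-1}$. Its Lipschitz constant in the maximum norm is at most $(j-1)\zeta^j\le C_2\zeta^{3(j-1)}$. Hence

$$|u_t^f-u_t^g|\le\epsilon+2\Delta C_2\max_{i<t}|u_i^f-u_i^g|.$$

Since $2\Delta C_2\le\frac12$, induction gives $|u_t^f-u_t^g|\le2\epsilon$ for all $t\le T$.

*Last step: the affinity.* For $a,a'\ge\frac12$,

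$$\sqrt{aa'}\ge\tfrac12(a+a')-\tfrac14(a-a')^2 .$$

Each conditional law of $y_t$ is a mixture of label laws with means in $[-1,1]$. It therefore gives mass at most $\tau=2e^{-(\ell-1)^2/2}=o(1/T)$ to $\{|y|>\ell\}$. So whenever the earlier labels lie in $[-\ell,\ell]$,

$$\int_{|y_t|\le\ell}\sqrt{u_t^fu_t^g}\,d\mu(y_t)\ge1-\tau-\epsilon^2 .$$

Integrate successively over $y_T,\dots,y_1$. By (6.2), the affinity is at least

$$(1-\tau-\epsilon^2)^T\ge1-T\tau-\tfrac14\ge\tfrac12$$

for large $T$. □

### 6.3 Proof of the lower bound

*Proof of Theorem 1.* Fix $a>1/(2\sqrt{br})$, and choose $\eta>0$ so that $m:=br-2\eta$ satisfies $4ma^2>1$. By Lemma 4 we may assume that $s\le s_0$ and $brs/s_0<\eta$. With $\ell=\log T$, set

$$N=\big\lceil e^{a\sqrt{\ell\log\ell}}\big\rceil,\qquad \delta=N^{-br+\eta},\qquad k=\Big\lceil\frac{\ell}{2m\log N}\Big\rceil .$$

For large $T$ we have $\Delta=A\delta\ell\le N^{-m}\le1/A$, and hence $\Delta^k\le T^{-1/2}$. So Proposition 1 applies.

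Since $k=\ell^{1/2+o(1)}$ and $L=\lceil A\ell\rceil$,

$$\log J\le k\log\frac{e(L+k)}k=(1+o(1))\frac{\ell\log\ell}{4m\log N}=(1+o(1))\frac{\log N}{4ma^2}.$$

Thus $J\le N^{1-c'}$ for some $c'>0$ and all large $T$. As $\ell=N^{o(1)}$, the number of classes is at most

$$\exp\{2J\log(3TJ)\}=e^{o(N)}.$$

The set $\mathcal V_N$ of Lemma 5 lies in the ball $\{\|f\|_s\le\delta\}$ and has at least $\frac12e^{N/8}$ elements. So two distinct functions $f,g\in\mathcal V_N$ fall in one class, and their affinity is at least $\frac12$.

We conclude with Le Cam's two-point argument [15]. By the Cauchy–Schwarz inequality,

$$\int\min\{p_T^f,p_T^g\}\,d\mu^{\otimes T}\ge\frac12\Big(\int\sqrt{p_T^fp_T^g}\,d\mu^{\otimes T}\Big)^2\ge\frac18 .$$

The triangle inequality then gives, for every estimator,

$$\mathbb E_f\|\hat f-f\|_K+\mathbb E_g\|\hat f-g\|_K\ge\tfrac18\|f-g\|_K .$$

Hence $R_T(P,\gamma)\ge\frac c{16}N^{-b(r-1/2)}$ for all $T$ beyond a threshold that depends on the chain only through $s,C_0,\alpha$. As $a$ decreases to $1/(2\sqrt{br})$, the exponent $ab(r-\frac12)$ decreases to $c_*$. This proves the theorem. □

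## References

[1] E. Abbe, J. Pereira and A. Singer, Sample complexity of the Boolean multireference alignment problem, arXiv:1701.07540, 2017.

[2] K. Abraham, É. Gassiat and Z. Naulet, Frontiers to the learning of nonparametric hidden Markov models, arXiv:2306.16293, 2023.

[3] A. Balanov, T. Bendory and D. Edidin, Sample complexity of weak-signal latent-variable models, arXiv:2610.24770, 2026.

[4] A. S. Bandeira, J. Niles-Weed and P. Rigollet, Optimal rates of estimation for multi-reference alignment, Math. Stat. Learn. **2** (2019), 25–75.

[5] Y. De Castro, É. Gassiat and C. Lacour, Minimax adaptive estimation of nonparametric hidden Markov models, J. Mach. Learn. Res. **17** (2016), 1–43.

[6] T. Dumont and S. Le Corff, Nonparametric regression on hidden Φ-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure, Bernoulli **23** (2017), 990–1021.

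[7] É. Gassiat, S. Le Corff and L. Lehéricy, Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space, J. Mach. Learn. Res. **21** (2020), 1–40.

[8] T. Lindvall, On coupling of discrete renewal processes, Z. Wahrsch. Verw. Gebiete **48** (1979), 57–70.

[9] E. Mossel and S. Roch, Learning nonsingular phylogenies and hidden Markov models, Ann. Appl. Probab. **16** (2006), 583–614.

[10] W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, 1991.

[11] L. Saulis and V. A. Statulevičius, Limit Theorems for Large Deviations, Kluwer, 1991.

[12] V. Sharan, S. Kakade, P. Liang and G. Valiant, Learning overcomplete HMMs, Advances in Neural Information Processing Systems **30** (2017), arXiv:1711.02309.

[13] S. Smale and D. X. Zhou, Online learning with Markov sampling, Anal. Appl. **7** (2009), 87–113. Numbering follows the preprint of August 3, 2007.

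[14] R. Speicher and R. Woroudi, Boolean convolution, in Free Probability Theory, Fields Inst. Commun. **12**, Amer. Math. Soc., 1997, 267–279.

[15] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
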